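# Limits of Pull-based Configuration Generators for Connected Unlabeled Multi-Agent Pathfinding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *Connected Unlabeled Multi-Agent Pathfinding* (CUMAPF), in which $n$ interchangeable agents must reach a target while inducing a connected subgraph after every step. The PULL algorithm of Suzuki and Okumura assembles each step from *pulls*, chain moves that preserve connectivity one by one. We determine, up to constant factors, the worst-case makespan ratio that this design forces, however the pulls are chosen. On a ring with $n$ even, an instance of optimal makespan 1 needs $n/2+1$ steps of pulls, so PULL's linear ratio cannot be improved in general. A few spare agents remove this obstruction. Our main theorem states that on every graph, a plan of makespan $\tau\ge1$ for all but 13 of the agents can be converted in polynomial time into a pull-based plan of makespan $O(\tau\sqrt n)$ for all of them. The factor $\sqrt n$ is optimal: shifting a line of $n$ agents sideways by $\tau\le n$ in an empty grid takes $\Theta(\sqrt{n\tau})$ steps of pulls.

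## 1 Introduction

Robots that share power, messages or mechanical support have to stay in contact while they move. CUMAPF models this requirement: identical agents move synchronously on a graph from a set $S$ to a set $T$, and the occupied vertices must be connected after each step.

Minimizing the makespan is NP-hard (Fekete et al. 2023), which makes lightweight suboptimal methods attractive. Suzuki and Okumura (2026a) proposed PULL, a *configuration generator* that builds the next configuration by advancing one chain of agents at a time, never breaking connectivity in between. PULL finishes within $\mathrm{dist}(S,T)+n-1$ steps, so it is at most $n$ times slower than the optimum.

They also exhibit a line of agents that can be shifted in two steps, for which PULL needs $\Omega(n)$ steps. They trace this failure to the chain-by-chain construction and turn to search instead. This leaves open how much of the loss comes from PULL's priorities and how much from pulling itself.

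| Instances | PULL (Suzuki and Okumura 2026a) | Best pull plan (**this work**) |
|---|---|---|
| all instances | $\Theta(n)$ | $\Theta(n)$ |
| any graph, 13 spare agents | $\Theta(n)$ | $\Theta(\sqrt n)$ |
| line shifted by two, empty grid | $\Theta(n)$ | $\Theta(\sqrt n)$ |

*Table 1: Worst-case ratio of makespan to the optimum. Spare agents are defined in Section 2.*

**Contribution.** We answer this question with matching bounds (Table 1). We first give two lower bounds that hold for every pull-based generator, regardless of its running time. One is linear and uses a ring. The other is $\Omega(\sqrt{n\tau})$ for a line shifted by $\tau\le n$, and we match it with an explicit plan. Our main result then shows that, given 13 spare agents, the line is a worst case among all graphs, of any degree. This result converts a given plan; it does not find a short plan from scratch.

## 2 Preliminaries

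**Notation.** Let $G$ be a finite, simple, connected graph. A vertex set is *connected* if it is nonempty and induces a connected subgraph. We write $[i,j]=\{i,\dots,j\}$.

**Problem Definition.** A *configuration* is a set of occupied vertices. A *valid step* between connected configurations $Q,Q'$ is a bijection $\sigma:Q\to Q'$ that maps each vertex to itself or to a neighbor. Agents on a cycle of $\sigma$ can wait instead, so we assume that $\sigma$ has no cycles other than fixed points. This also excludes swap conflicts.

An instance consists of distinct connected sets $S,T$ of size $n$. A *valid plan* is a sequence of valid steps from $S$ to $T$. Its length is its *makespan*, and $\mathrm{OPT}$ is the minimum makespan.

**Pull plans.** A *pull* takes a path whose last vertex (the *target*) is empty and whose other vertices are occupied, and advances every agent on it. Its net effect is to vacate the first vertex (the *source*) and fill the target. Pulls are reversible.

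A *pull step* is a sequence of pulls such that no agent moves twice and the configuration is connected after each pull. A *pull plan* consists of pull steps, and $\mathrm{OPT}_{\rm pull}$ is the minimum makespan of a pull plan. PULL outputs pull plans. In our upper bounds the paths of a step are vertex-disjoint, as they are in PULL.

**Spare agents.** A *plan with $j$ spare agents* is a valid plan for $n-j$ agents from a connected subset of $S$ to a connected subset of $T$. An instance *has $j$ spare agents* if it admits such a plan of makespan $\mathrm{OPT}$. This holds, for example, when some optimal plan stays connected after $j$ of its agents are erased.

We often use the farthest-vertex argument behind PULL (Suzuki and Okumura 2026a, Lemma 2), in the following form.

**Lemma 1.** *Let $Q$, $A\subseteq Q$ and $Y\supseteq A$ be connected.*

*(a) If $|Y|\le|Q|$, then at most $|Y\setminus A|$ pulls lead from $Q$ to a superset of $Y$, and $A$ stays occupied.*

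*(b) If $|Y|\le|Q|+1$, and $A'\subseteq Y$ is connected with $|A'|\le|Q|$, then at most $|Y\setminus A|$ pulls lead to a superset of $A'$, and $A$ or $A'$ is occupied at all times.*

*All these pulls have targets in $Y$ and preserve connectivity.*

*Proof.* Grow $A$ to $Y$ by one adjacent vertex $v$ at a time. If $v$ is empty, pull to it from a vertex farthest from $A\cup\{v\}$ in $G[Q\cup\{v\}]$. While $|A|<|Q|$, this source lies outside $A\cup\{v\}$ and is not a cut vertex. If $|Y|=|Q|+1$, we arrive at $Y\setminus\{v\}$ for some $v$. Then pull to $v$ from a vertex farthest from $A'$ in $G[Y]$, unless that vertex is $v$ itself. ∎

## 3 Related Work

**CUMAPF.** Fekete et al. (2023) show that deciding makespan 2 is NP-hard on the empty grid. They also give a constant-factor approximation there for sufficiently thick configurations, by first building a connected scaffold. Suzuki and Okumura (2026b) prove hardness for larger communication ranges. To our knowledge, the class of all pull-based generators has not been analyzed.

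**Labeled agents.** Fekete et al. (2024) prove that exchanging adjacent pairs in a connected line of labeled robots takes $\Omega(\sqrt n)$ steps, because robots can be freed only at the ends of the line. Our Theorem 4 borrows this counting idea. Their obstruction depends on labels, and Lemma 3 supplies one for unlabeled pulls.

**Restricted parallel motion.** Akitaya et al. (2025) study sliding squares that must keep a connected backbone during each step. Almethen, Michail and Potapov (2022) study connectivity-preserving line pushes. Both works concern the grid, and their upper bounds are in terms of the size of the shapes. We compare restricted with unrestricted motion on the same instance, in an arbitrary graph.

## 4 Lower Bounds: Rings and Lines

### 4.1 Moving a Gap on a Ring

**Theorem 2.** *For every even $n\ge6$, there is an instance on a grid with obstacles such that $\mathrm{OPT}=1$ and $\mathrm{OPT}_{\rm pull}=n/2+1$.*

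*Proof.* Let $G$ be the cycle on $0,\dots,n+1$, which is the boundary of a $3\times(n/2)$ rectangle. Put $h=n/2+1$. Let $S$ omit $\{0,1\}$ and let $T$ omit $\{h,h+1\}$. One valid step suffices: the agents on $[2,h]$ move backward and the others move forward.

Every connected configuration is an arc, and adding one vertex to it gives an induced path. Hence a pull that preserves connectivity starts at the far end of this path and moves every agent. A pull step can therefore only rotate the arc by one position, and $h$ rotations are needed. ∎

### 4.2 Shifting a Line

The *line instance* has $S=[1,n]\times\{0\}$ and $T=[1,n]\times\{\tau\}$, in any empty rectangular grid containing both sets. Clearly $\mathrm{OPT}=\tau$. The adversarial instance of Suzuki and Okumura is the case $\tau=2$.

A connected configuration $Q$ occupies consecutive columns. Let $e(Q)$ be $n$ minus their number. Call a column *thin* if it contains exactly one agent. By connectivity, the agents of two consecutive thin columns lie in the same row.

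**Lemma 3.** *In a pull step that starts from $Q$, at most $5e(Q)+3$ agents move vertically.*

*Proof.* At most $e(Q)$ occupied columns are not thin, and they contain at most $2e(Q)$ agents. The thin columns form at most $e(Q)+1$ intervals. It suffices to show that at most three agents of each interval move vertically.

Suppose that at least four do, and let the outermost two be in columns $\ell$ and $\rho$. These two stay in their columns, so no agent enters the columns $[\ell+1,\rho-1]$ from outside. After every pull, all these columns are occupied by connectivity. Hence they are all thin, and their agents share a row.

Consequently, when the first of these agents moves vertically, all of them do so in the same pull. There are at least two, and each enters a vertex that was empty before this pull. But a pull enters only one empty vertex. ∎

**Theorem 4.** *The line instance has $\mathrm{OPT}_{\rm pull}>\sqrt{2n\tau/5}-1$.*

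*Proof.* Let $Q_0,\dots,Q_m$ be a pull plan. The agents that start in columns $1$ and $n$ show that $e(Q_i)\le2i$. Those that finish there show that $e(Q_i)\le2(m-i)$. At least $n\tau$ vertical moves are needed, so Lemma 3 gives
$$n\tau\le\sum_{i=0}^{m-1}\bigl(10\min\{i,m-i\}+3\bigr)\le\tfrac52m^2+3m<\tfrac52(m+1)^2.\qquad∎$$

**Proposition 5.** *For $n\ge4$ and $1\le\tau\le n$, the line instance has $\mathrm{OPT}_{\rm pull}=O(\sqrt{n\tau})$.*

*Proof.* Let $q=\min\{\lceil\sqrt{n\tau}\rceil,\lfloor n/4\rfloor\}$. Split $[1,n-2q]$ into $q$ intervals with between $2$ and $n/q$ elements each. In $2q$ steps, pull from the right end of the line to $(\ell,1)$ and $(\ell+1,1)$ for every interval $[\ell,\rho]$.

To lift row $y$, all intervals work in parallel. For $j=\ell+1,\dots,\rho-1$, pull along $(j,y),(j+1,y),(j+1,y+1)$. The agents of the interval stay connected and keep $(\ell,y)$ and $(\rho,y)$ occupied, so the whole configuration stays connected.

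Once row $y+1$ is filled in every interval, two more steps pull from $(\ell,y)$ and $(\rho,y)$ to $(\ell,y+2)$ and $(\ell+1,y+2)$. After the last row, we instead pull these $2q$ leftovers to the right end. The makespan is at most $4q+\tau n/q=O(\sqrt{n\tau})$. ∎

## 5 Upper Bound: Simulation with Spare Agents

### 5.1 Concept

It suffices to simulate one valid step. Proposition 5 suggests borrowing about $\sqrt n$ agents and building the next configuration at $\sqrt n$ places at once. On a general graph there are three difficulties. The two configurations may be held together by unrelated spanning trees. A vertex of high degree may block the distribution of the borrowed agents. Finally, there may be no agent that both configurations can do without.

We separate the last difficulty from the others by letting agents appear and disappear. A *run* is a sequence of connected sets, each obtained from the previous one by an *import* (adding a vertex), an *export* (deleting a vertex), or a pull step with vertex-disjoint paths. Note that one can pass between nested connected sets using only imports or only exports.

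**Lemma 6.** *Consider a run of length $\ell$ from $Q$ to $Q'$ whose sets have size at most $N$, and whose pull steps take place at size at least $N-13$. From any connected $N$-set containing $Q$, some $14\ell$ or fewer pull steps lead to a superset of $Q'$.*

*Proof.* We keep the real configuration a connected superset of the current set of the run. An export needs no action, and an import needs at most one pull by Lemma 1(a).

Consider a pull step at size $N-j$. By Lemma 1(a), at most $j$ single pulls occupy the current set together with the targets of the first $j$ pulls. If the step has at most $j$ pulls, we are done. Otherwise, the real configuration now consists of the set reached after $j$ pulls and the $j$ sources. Each of these sources lies on no later path and is adjacent to the second vertex of its own path, which stays occupied. Thus the remaining pulls form one real pull step. ∎

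Until Theorem 12, let $\sigma:S\to T$ be a single valid step with $n$ agents, and let $k=\lceil\sqrt n\rceil$. We construct a run from $S$ to $T$ of length $O(k)$ whose sets have at most $n+13$ vertices.

### 5.2 Algorithm

**Tracks.** The map $\sigma$ partitions $S\cup T$ into at most $n$ *tracks*. A *still* track is a fixed point. A *moving* track $c$ is a path $s_c,\sigma(s_c),\dots,t_c$ from $S\setminus T$ to $T\setminus S$. The sets $S_c=c\cap S$ and $T_c=c\cap T$ are connected. For a set $W$ of tracks, let $S(W)$ and $T(W)$ be the corresponding unions.

Since $S$ is connected, there is a tree $\mathcal S$ on the tracks in which each edge $cd$ is witnessed by an edge of $G$ between $S_c$ and $S_d$. Define $\mathcal T$ likewise for $T$. We discard all of $G$ except the tracks and one witness for each tree edge. When an edge lies in both trees, routes (defined below) use its $\mathcal T$-witness.

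**Layouts.** We build $T$ track by track. A *layout* records the progress and consists of the following.

1. *Marked* tracks. Some marked moving tracks are *debtors*. All other marked tracks are *paid*.
2. *Links*, which are paths of $\mathcal S$ with paid ends. An inner track of a link is unmarked or still, and lies on no other link.
3. *Branches*, which are subtrees of $\mathcal S$ that partition the unmarked tracks outside the links. Each branch has a *base*: an $\mathcal S$-neighbor that is marked or lies on a link.
4. One *hole* for each debtor $y$. If no branch is based at $y$, the hole is $s_y$. Otherwise it is a vertex of $S(B)$, for some branch $B$ based at $y$, whose removal leaves $S_y\cup S(B)$ connected.

The *frame* is the graph on the marked tracks that has their $\mathcal T$-edges and one edge for each link. We require it to be connected.

A layout occupies $S$ and the sets $T_c$ of all marked tracks, except for the holes. This set has at least $n$ vertices. It is connected: the frame connects the marked sets $T_c$ and the links, each occupied $s_c$ of a marked track is adjacent to $T_c$, and each branch hangs on its base.

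**Local operations.** The first three operations are immediate.

- *Withdrawal* at a paid moving track $y$ makes it a debtor. We choose a hole as in item 4, for example a vertex of $S(B)$ farthest from $S_y$, and start a pull there that runs through the branch into $y$.
- *Promotion* makes a track $c$ paid. If $c$ is a debtor, import its hole. If $c$ is an inner track of a link, mark it, import $t_c$ if $c$ is moving, and split the link at $c$. If $c$ lies in a branch, first promote the base. Then mark $c$, import $t_c$ if $c$ is moving, and make the $\mathcal S$-path from the base to $c$ a link. The remaining parts of the branch become branches based on this path; none is adjacent to the old base, as $\mathcal S$ is acyclic. A promotion uses at most two imports, marks at most two tracks and adds at most two links.
- *Dropping* removes a link that the frame does not need. Each maximal sequence of unmarked inner tracks, together with its branches, becomes one branch. Its base is either of its two neighbors on the link.

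The next operation acts on many tracks at once. A *request* names a track $c$ that is a debtor or lies in a branch. It also names a marked *parent* $p$ such that either $pc\in\mathcal T$, or $pc\in\mathcal S$ and $p$ is paid.

If $c$ is moving, it needs one agent, which is imported or withdrawn at a *payer*. A payer comes with a *route*, a path in $\mathcal S\cup\mathcal T$ from the payer to $c$ that ends with $pc$. All tracks before $c$ are marked, and each edge before $pc$ lies in $\mathcal T$ or joins two paid tracks.

A *round* is a set of requests for distinct tracks such that no route meets another route or another requested track, and no payer is a link end or a parent with $pc\notin\mathcal T$.

The next three lemmas are proved in Appendix A.

**Lemma 7.** *A round can be served by its imports and five pull steps. In the resulting layout, the requested tracks are paid, the payers are debtors, and all new branches are based at requested tracks. If $c$ was unmarked and $pc\notin\mathcal T$, then $pc$ becomes a link.*

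**Lemma 8.** *Let $C$ be a set of unmarked inner tracks of links, each with a marked $\mathcal T$-neighbor. By shortening links and marking only tracks of $C$, we can reach a layout in which every track of $C$ is marked or lies in a branch. Each new link end is a moving track and needs one agent. This agent may be imported, or withdrawn at the end it replaces if that end is moving and lies on no other link. The run has length $O(1+\text{number of imports})$, and new branches are based at former inner tracks.*

**Lemma 9.** *Let $W$ be a set of tracks that is connected in $\mathcal S\cup\mathcal T$. Let some of its vertices be called anchors, so that every component of $G[S(W)]$ and of $G[T(W)]$ contains one. Then $O(|S(W)|)$ pulls inside $W$ transform $S(W)$ into $T(W)$, and every occupied component always contains an anchor.*

**Regions and pieces.** The main procedure has two parameters: a track $r$, and a union $X$ of components of $\mathcal T-r$. The set $X$ will later lend agents.

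A track outside $X$ is *heavy* if it has more than $k$ neighbors in $\mathcal S\cup\mathcal T$. There are at most $4k$ heavy tracks. The *regions* are the components of $\mathcal S\cup\mathcal T$ after deleting $X$ and the heavy tracks. A region $W$ is *small* if $|S(W)|\le k$, so at most $k$ regions are large. For every region, fix a spanning tree that contains all its $\mathcal T$-edges.

We cut the tree of each large region in the standard way. Root it, take a lowest track with at least $k$ edges below it, and cut off child subtrees that have between $k$ and $2k$ edges in total, counting the edges to that track. They form a *piece*, and that track is its *top*. Repeat; what remains is the last piece, with the root as its top. Altogether there are at most $2k$ pieces.

The parent of a piece is the piece that contains the edge above its top, if any. Two pieces whose depths have the same parity can share only a common top. The tops and the heavy tracks are the *hubs*.

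**Top-level procedure.** A *pass* starts from a layout in which $r$, $X$ and all hubs are paid. A small region is *started* if it contains both marked and unmarked tracks.

*Phase 1: removing the links.* Root $\mathcal T$ at $r$. From each $\mathcal T$-component of marked tracks other than that of $r$, follow unmarked tracks upward, stopping before a marked track or an earlier such path.

In iteration $i$ we mark the $i$-th track of every path, with the preceding track as its parent. First apply Lemma 8 to those that lie on links. Withdraw at a replaced end if it became an end during this phase, and import otherwise. Then request those still unmarked. The payer is the latest moving track of the same path that was paid by a request; if there is none, import.

When the paths are finished, the marked tracks are connected in $\mathcal T$. Drop all links, choosing the new bases outside $X$.

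*Phase 2: touring the pieces.* Treat each started small region as one more piece of even depth. Its top is any of its marked tracks, which we promote. We tour all pieces of even depth in parallel, and then all pieces of odd depth.

A *block* is a component of the $\mathcal T$-edges of a piece, possibly a single track. The *tour* of a piece is a depth-first walk from its top which, on first reaching a block, walks around that whole block before continuing. It crosses each edge at most four times. Its current track is the *head*.

When the head moves to a track $c$ that is not paid, we request $c$. If this creates a link, we drop the link as soon as the block of $c$ is fully marked. The *holders* are the moving tracks that this tour has made paid and that are still paid. A holder is *protected* if it is the head or an end of the tour's link. If $c$ is moving, its payer is an unprotected holder farthest from the head in the piece, and the route is the path in the piece. If there is no such holder, import.

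In each round every tour makes one move, except that only one of the moves whose routes contain the same top is made.

*Phase 3: the remaining regions.* All unmarked tracks now lie in small regions with no marked track. Apply Lemma 9 to these regions in parallel. The anchors of a region are its ends of the witness edges for the $\mathcal T$-edges that leave it and for the $\mathcal S$-edges from its branches to their bases. Its tracks become marked, and the moving ones become debtors.

### 5.3 Theoretical Analysis

**Lemma 10.** *Suppose that a pass starts with at most $h$ links and at most $h$ started small regions, where $h\ge k$. Then it marks all tracks by a run of length $O(h)$. The numbers of imports, links, started small regions and requests per round are $O(h)$. Tracks that are paid at the start stay paid.*

*Proof.* *Phase 1.* Since the frame is connected, the marked tracks form at most $h+1$ components in $\mathcal T$. So there are at most $h$ paths. They are disjoint and avoid $X$ and the hubs, so each lies in one piece or one small region and has at most $2k+1$ tracks. There is at most one import per path and two per link. At most $h$ further regions are started.

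*Phase 2.* Every block contains, or is $\mathcal T$-adjacent to, a track marked before this phase. Indeed, if the block has no marked track, some $\mathcal T$-edge leaves it. This edge leads to $X$ or to a heavy track, since otherwise it would belong to another piece and the block would contain a top. Hence dropping the tour's link keeps the frame connected.

Each tour has at most one link, and thus at most three protected holders. Its number of holders equals its number of imports, which is therefore at most four.

The routes are legal because of the following invariant: on the path from any holder to the head, every edge outside $\mathcal T$ joins two paid tracks. Moving the head preserves this, since the old and new heads are paid. A withdrawal also preserves it. The payer does not lie on the path of another unprotected holder, because it is farthest from the head. The path of a protected holder uses no edge outside $\mathcal T$ other than the link, whose ends stay paid.

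It remains to bound the waiting. View the holders as at most four tokens, each handed from a payer to the requested track. The routes of one token lie in consecutive portions of the tour, and none starts or ends at the top. The tour arrives at the top at most twice along each edge. As the top is not heavy, all tours with this top have at most $8k$ routes through it in total. Hence each tour waits for at most $8k$ rounds and moves in at most $8k$ rounds.

*Phase 3.* Each remaining region is a union of branches based at heavy tracks or in $X$. These bases are paid, so the region has no holes. Every branch and every $\mathcal T$-component of the region contains an anchor, and every anchor is adjacent to a vertex that stays occupied and attached to the frame. Thus Lemma 9 applies and preserves connectivity. Regions are disjoint, so $O(k)$ pull steps suffice. ∎

A pass imports up to $O(h)$ agents, which we now borrow from the configuration itself. A *reserve* for a run whose sets have size at least $n$ is a list of vertices with three properties:

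- They are occupied throughout, and no pull uses them.
- Deleting any initial part of the list preserves connectivity at all times.
- Deleting the whole list always leaves at most $n+3$ vertices.

Given a reserve, omit at each moment the shortest initial part that brings the size to at most $n+3$, exporting one vertex before an import when necessary. The length of the run at most doubles, and all sizes lie in $[n,n+3]$.

If many branches hang on $X$, their tips will form a reserve. If few do, we will bypass most of $X$ and use its own vertices.

**Proposition 11.** *There is a run from $S$ to $T$ of length $O(\sqrt n)$ whose sets have size at most $n+13$, and whose pull steps take place at size at least $n$.*

*Proof.* Consider a layout without links in which exactly $X\cup\{r\}$ is marked, and all these tracks are paid. By the *first pass* we mean promoting the at most $6k$ hubs and then performing a pass. Its *checkpoints* are the initial layout and the layouts after each promotion, after each iteration or round, and after each region of Phase 3 in some fixed order. Regions between two checkpoints can still be processed in parallel.

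Let $d$ be the current number of branches based in $X$. By Lemma 10 there is an integer constant $a\ge1$, independent of $X$, such that the first pass uses at most $ak$ imports and never has more than $ak$ links, and $d$ drops by at most $ak$ between consecutive checkpoints. The operations also have the following two properties.

- **(P1)** No new branch is based in $X$, and every link has an end outside $X$. A track of $X$ becomes a link end only through a promotion in one of its branches.
- **(P2)** No pull enters $X$, and no pull enters a branch based in $X$ before the operation in which that branch disappears. Until then, the connectivity arguments use the vertices of the branch only to attach the branch itself. They use $s_x$, for $x\in X$, only to attach the branches and links at $x$.

Let $K=(b+160a)k$, where the integer constant $b$ depends only on $a$ and is fixed in Stage 4. If $\mathcal T$ has at least $K$ edges, the cutting rule of Section 5.2 gives $r$ and $X$ with $K\le|X|\le2K$. Otherwise, choose any $r$ and let $X$ consist of all other tracks.

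*Stage 1: building $X$.* Mark $r$, import $t_r$ if $r$ is moving, and let the components of $\mathcal S-r$ be the branches. Tour the subtree $X\cup\{r\}$ of $\mathcal T$ as in Phase 2. This tour has no link, so it uses at most two imports. The run has length $O(k)$ and sizes in $[n,n+3]$. If all tracks are now marked, export the vertices outside $T$ and stop.

For each branch $B$ based at some $x\in X$, order $S(B)$ so that every initial segment is connected together with $S_x$. If $B$ contains a hole, put it last. Call a vertex set *closed* if it consists of

- a final segment of at most two vertices of each such branch, and
- some vertices $s_x$ with $x\in X$, where $x$ is not a link end and all branches at $x$ lie entirely in the set.

Deleting a closed set preserves connectivity, and the union of two closed sets is closed. Hence we can change which closed set is missing by first exporting and then importing. From now on we regard all of $X$ as paid, and its former holes as a missing closed set.

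*Stage 2: borrowing from the branches at $X$.* While $d>6ak$, we execute the first pass in *stretches*. If $d>|X|+2ak$, the stretch ends at the first checkpoint with $d\le|X|+2ak$. Otherwise it ends at the first checkpoint where $d$ has dropped by at least $ak$. These checkpoints exist because $d=0$ at the end of the pass. There are $O(1)$ stretches.

Fix a stretch. Let $d_1$ branches based in $X$ disappear during it, and let $d_2$ survive it. By the choice of the stretch,
$$d_2\ge|X|+ak\qquad\text{or}\qquad d_2\ge d_1+2ak.$$
Let $R$ be the largest closed set, at the start of the stretch, that avoids the disappearing branches.

The set $R$ contains a vertex of every surviving branch. It contains one more vertex for every moving $x\in X$ that is neither a link end nor the base of a disappearing branch. Indeed, either some branch at $x$ contributes two vertices, or all branches at $x$ are single vertices and $s_x\in R$. If $X$ has $\mu$ moving tracks, it follows that
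$$|R|\ge d_2+\max\{0,\ \mu-d_1-ak\}\ge\mu+ak.$$

The sets of the first pass have at most $n+\mu+1+ak$ vertices. Order $R$ so that its initial parts are closed. By (P1) and (P2), it is a reserve for the stretch. Only $O(k)$ vertices are ever missing, so switching to each new reserve takes $O(k)$ exports and imports.

*Stage 3: dismantling $X$.* We abandon the first pass at a checkpoint with $d\le6ak$. The current size is at most $n+3$. Call $r$, and the bases and link ends in $X$, *terminals*. There are at most $8ak$ of them. Export every occupied $s_x$ for which $x\in X$ is not a terminal.

Close the terminals under lowest common ancestors in the tree $X\cup\{r\}$, rooted at $r$. This gives at most $16ak$ tracks. Call the components of the rest of this tree *segments*. Each segment has at most two $\mathcal T$-neighbors, and at most $16ak$ segments have two. A segment is *usable* if it has one neighbor or at least 10 tracks. The usable segments contain at least $|X|-160ak\ge bk$ tracks.

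We shall delete tracks from the frame and reconnect it as follows. Assign each unmarked track to the frame component of its link or its base. Suppose that tracks outside $X$ belong to different components. Since $\mathcal T-X$ is connected, one of its edges joins two such tracks, and promoting both ends merges their components. Call this a *bypass*. Before promoting a track in a branch based at $x\in X$, we import the at most three missing vertices of that branch and of $x$. A bypass thus uses at most 10 imports.

Delete the usable segments from the frame one at a time, skipping those already deleted. A deletion can split the frame only into two components, and only if the segment has at least 10 tracks. If both components own a track outside $X$, perform a bypass. Otherwise, also delete the component that owns none; it has no links and no branches.

After each deletion, export the vertices of the deleted tracks. Vertices outside $T$ go first. Those in $T$ follow in decreasing order of their distance, within these vertices, from one $\mathcal T$-neighbor that is still in the frame. This preserves connectivity. Stop as soon as $bk$ vertices of $T$ have been exported, and let $L$ list them in order.

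Every bypass except possibly the last is followed by at least 10 exports. Hence the size never exceeds $n+13$.

*Stage 4: borrowing from $X$.* Restore the missing vertices of all branches based in $X$ and of their bases. In each such branch, and on each link that ends in $X$, promote the track next to the base or to that end. Now no branch is based in $X$, and the at most $7ak$ links that end in $X$ are single edges.

Remove $X$ and these links from the layout, leaving the agents in place. The frame falls into at most $7ak+1$ components, which we merge by bypasses. We obtain a layout on the tracks outside $X$, with $O(ak)$ links and started small regions. Perform a second pass on it, with the same regions and hubs. Lemma 10 applies because $\mathcal T-X$ is a tree and $\mathcal S-X$ is acyclic.

The number of imports in the bypasses of Stage 3, in these preparations and in the second pass is $O(ak)$, regardless of $|X|$. Fix $b$ so that it is at most $bk$. Then the size stays at most $n+3$ whenever all of $L$ is missing.

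The agents left in $X$ hang on $r$ and on the outer ends of the removed links, and these tracks stay paid. Each vertex of $L$ is adjacent to a later vertex of $L$ or to a vertex of $(T(X)\cup T_r)\setminus L$. With all of $L$ present, the size would be at least $n$. Thus $L$ is a reserve for the second pass. Before that pass begins, we import the appropriate final part of $L$ in reverse order.

*Stage 5: restoring $X$.* Now all of $T$ is occupied, except for an initial part of $L$. The occupied part of $T$ has a main component that contains $T\setminus T(X)$. Each other component is attached to it by a removed link, which uses at most two vertices outside $T$. Keep one such link per component, and export the other $O(k)$ vertices outside $T$.

Import the missing vertices in reverse order. Whenever components merge, export the link vertices that are no longer needed. Each deletion of Stage 3 accounts for at most one extra component, and only if it removed at least 10 tracks. At any time, at most one deletion is partly restored. Hence the size is at most $n+2$ during these imports, and the run ends at $T$.

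Each stage has length $O(k)$. Pull steps occur only in Stages 1, 2 and 4, at sizes in $[n,n+3]$. ∎

**Theorem 12.** *On every graph, a plan with 13 spare agents and makespan $\tau\ge1$ can be converted in polynomial time into a pull plan for the whole instance with makespan $O(\tau\sqrt n)$.*

*Proof.* Apply Proposition 11 to each step of the given plan, which has $n-13$ agents, and concatenate the runs. Lemma 6 with $N=n$ leads from $S$ to a superset of the last configuration of that plan. By Lemma 1(a), at most 13 further pulls reach $T$. All choices in the construction take polynomial time. ∎

**Corollary 13.** *The worst-case value of $\mathrm{OPT}_{\rm pull}/\mathrm{OPT}$ is $\Theta(n)$ over all instances with at most $n$ agents, and $\Theta(\sqrt n)$ over those that have 13 spare agents.*

*Proof.* The first claim follows from Theorem 2 and the guarantee of PULL. The second follows from Theorem 12 and from Theorem 4 with $\tau=1$, since the last 13 agents of the line are spare. ∎

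## 6 Conclusion and discussion

No choice of priorities improves the linear worst-case ratio of PULL. With a constant number of spare agents, however, pulling can achieve ratio $O(\sqrt n)$ on every graph, and no better in the worst case, even on the empty grid. The lower bounds do not apply to generators that move several chains jointly before checking connectivity.

**Fewer spare agents?** Theorem 2 shows that at least one spare agent is necessary, and we did not optimize the constant 13. We do not know whether one suffices, or whether any is needed on the empty grid.

**Longer plans.** For plans of makespan $\tau\le n$ with 13 spare agents, the worst-case pull makespan lies between $\Omega(\sqrt{n\tau})$ and $O(\min\{\tau\sqrt n,n\})$. Closing this gap for growing $\tau$ remains open.

**Practical generators.** Theorem 12 needs a plan as input and has large constants. Proposition 5 suggests a simpler idea to test: free some agents first, and spread them along the thin parts of the configuration.

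## A Omitted proofs of Section 5.2

### A.1 Proof of Lemma 7

A route carries an occupied path in $G$ up to the parent, because marked tracks have $T_c$ occupied and paid tracks are fully occupied. The *entry* of a requested track $c$ is its end of the edge that witnesses $pc$. We serve the requests in three groups.

*Group 1: $c$ is a debtor.* Import its hole, or pull from the payer's new hole along the route to the hole of $c$. Such a pull stays in its route and the branches based at the two ends of the route. Hence these pulls are disjoint, and each leads to a layout.

In the other two groups, call a branch *hit* if it contains a requested track of the current group. We use two steps.

- *Delivery.* For each moving requested track $c$, fill $t_c$ by an import, or by a pull from the payer's new hole through the route and the entry.
- *Repair.* For each debtor $y$ whose hole lies in a hit branch, choose a new hole as if the hit branches were not based at $y$. Pull from the new hole to the old one.

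A repair stays in $y$ and its branches, so repairs are disjoint.

*Group 2: $c$ is unmarked and its entry is $t_c$.* Deliver first, choosing each payer's hole with respect to all its branches. A delivery uses only the payer's branch, the marked tracks of its route and $t_c$, so deliveries are disjoint. After each one, the occupied set is that of a layout together with some vertices $t_c$, each adjacent to $T_p$ for its parent $p$.

Then repair. After the repair at $y$, all hit branches of $y$ are free of holes and adjacent to some delivered $t_c$. They no longer depend on $y$, so connectivity is preserved.

*Group 3: $c$ is unmarked and its entry lies in $S_c$.* Repair first. A hit branch without a hole is attached directly to the parent, whose end of the witness edge stays occupied. So again connectivity is preserved.

Then deliver, choosing each payer's hole as if the hit branches were not based at the payer. A delivery meets the hit branches only in its own track $c$, where $S_c$ is fully occupied. Hence the deliveries are legal and disjoint, and they preserve connectivity.

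After each of Groups 2 and 3, mark its tracks as paid. Each is joined to its parent in the frame, by a $\mathcal T$-edge or by the new link. Every remaining component of a hit branch becomes a branch based at an adjacent newly marked track. No hole lies in these components, so we again have a layout. ∎

### A.2 Proof of Lemma 8

Mark the still tracks of $C$, which requires no move. Then treat the links one at a time. Let a link have ends $y,z$, and let $c_1,\dots,c_j$ be its moving tracks from $C$, in order from $y$.

Without this link, every frame track lies in the component of $y$ or of $z$. Assign each $c_i$ to the component of a chosen marked $\mathcal T$-neighbor. Let $u$ be the last of $y,c_1,\dots,c_j$ in the component of $y$, and let $u'$ be its successor in $y,c_1,\dots,c_j,z$. Then $u'$ belongs to the component of $z$.

If $u\ne y$, fill $t_u$, either by an import or by withdrawing at $y$ and pulling along the link. Mark $u$ as paid and let it replace $y$ as the end. Between $y$ and $u$, each maximal sequence of unmarked tracks, together with its branches, becomes a branch based at its neighbor towards $u$. The frame is connected by the choice of $u$, so this is a layout. If $u'\ne z$, replace $z$ by $u'$ in the same way.

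Each pull uses only its own part of its link, an end that lies on no other link, and a branch based at that end. The pulls are therefore disjoint. They form one pull step, interrupted only by the imports. ∎

### A.3 Proof of Lemma 9

We work in the subgraph induced by the vertices of $W$. Let $g=|S(W)|$, and call the components of $G[S(W)]$ *legs*. Two legs are *near* if their distance is at most 3. A shortest path between near legs has one or two inner vertices, and these lie in no leg. Every vertex lies in or next to a leg, so the nearness graph is connected.

**Claim.** *Let $\mathcal L$ be a set of legs that is connected in the nearness graph, and let $B^*\in\mathcal L$. Suppose that a set of agents occupies these legs and at least one more vertex, and that each of its components contains a leg of $\mathcal L$. Then $O(|\mathcal L|)$ pulls, with targets adjacent to legs of $\mathcal L$, merge these agents into one component containing $B^*$. Every component always contains a leg.*

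*Proof.* Initially all legs of $\mathcal L$ are *kept*. We maintain three conditions: the kept legs are occupied, every component contains one, and the component of a *current* leg contains a vertex outside the kept legs.

Walk in a spanning tree of $\mathcal L$ from a suitable first leg to $B^*$, and then traverse this tree depth-first. We stop keeping a leg when we return from it to its parent.

Consider a move from $B$ to $B'$. Let $u$ and $v$, possibly equal, be the inner vertices of a shortest path from $B$ to $B'$. If $u$ is empty, pull to it from a vertex of the component of $B$ that is farthest, within that component, from the kept legs. If the move is a return, now stop keeping $B$. If $v$ is empty, pull to it from a vertex of the component of $B$ that is farthest from the kept legs and $v$, with distances measured in that component together with $v$.

Neither source lies in a kept leg. Afterwards every agent is connected to a kept leg or to $v$, and $v$ is adjacent to $B'$ and lies in no leg. So the three conditions hold with current leg $B'$. At the end only $B^*$ is kept. ∎

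We show that for every leg $B$, some connected configuration containing $B$ can be reached from $S(W)$ by $O(g)$ pulls, with all components anchored throughout. This is trivial if there is one leg, so assume that there are at least two.

*The first merge.* Some $\mathcal T$-edge joins tracks whose $S$-parts lie in different legs. Hence $G[T(W)]$ has a component $A$ such that $\sigma^{-1}(A)$ meets two legs. Let $\beta\in A$ be an anchor, and let $B_0$ be the leg containing $\sigma^{-1}(\beta)$.

Using Lemma 1, move the agents of $B_0$ so that they cover $\beta$, and then so that they cover a connected subset of $A$ that contains $\beta$ and has size $\min\{|B_0|,|A|\}$. Stop as soon as they are within distance 2 of another leg $B_1$. This must happen, because $A$ itself, and also any $|B_0|+1$ of its vertices, contains a vertex whose preimage lies outside $B_0$.

Let $D_0=B_0,\dots,D_j$ be the successive positions, where $j=O(g)$. Each is connected and contains an anchor. The distance to the other legs drops by at most one per pull, so it is always at least 2. Let $v$ be a common neighbor of $D_j$ and $B_1$. By Lemma 1(b), one more pull makes the group cover $v$, which attaches it to $B_1$.

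*Collecting all legs.* Let $\mathcal L_1$ be the component of $B_1$ in the nearness graph without $B_0$. By the Claim, we merge the group and the legs of $\mathcal L_1$ into one component containing $B_1$. It has at least $|B_0|+|B_1|$ agents.

By Lemma 1(b) with $Y=B_1\cup\{v\}\cup D_j$, we make this component contain $D_j$. Using $Y=D_i\cup D_{i-1}$, we then make it contain $D_{j-1},\dots,D_0$ in turn. No target used so far lies in or next to a leg outside $\mathcal L_1\cup\{B_0\}$.

The legs outside $\mathcal L_1$, which include $B_0$, are connected in the nearness graph. A second use of the Claim therefore gives a connected configuration of all $g$ agents that contains $B_0$.

If there are exactly two legs, we have now met a connected configuration containing each of them. Otherwise, two near legs $B,B'$ and a shortest path between them have at most $g+1$ vertices. Lemma 1(b) then passes from containing $B$ to containing $B'$ in at most $|B'|+2$ pulls. A simple path in the nearness graph reaches any leg in $O(g)$ pulls.

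*Joining the two sides.* By symmetry, the same statement holds for $T(W)$ and its components. Fix an anchor $\beta\in T(W)$. From $T(W)$ we reach a connected configuration $Y$ containing $\beta$. From $S(W)$ we reach one containing the leg of $\sigma^{-1}(\beta)$, and then, by Lemma 1(b), one containing $\beta$. Lemma 1(a) with $A=\{\beta\}$ transforms it into $Y$. Reversing the pulls from $T(W)$ to $Y$ completes the proof. ∎
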